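\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\trs}{tt}

\title{On the largest transitive subtournaments of doubly regular tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the smallest doubly regular tournament containing a transitive subtournament of size $u$ has $(4/\pi^2+o(1))u^2$ vertices. Thus the interlacing bound of Momihara and Suda is asymptotically sharp.
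As a consequence, we find the best constant in Satake's inequality between transitive subtournaments and restricted isometry constants, when that inequality is required to hold for all doubly regular tournaments.
\end{abstract}

\maketitle

\section{Introduction}
\label{sect-intro}
Several estimates for the Paley tournament and the Paley matrix use no arithmetic beyond the following property.

\begin{definition}[Doubly regular tournament]
A tournament $G$ with $v\geq 3$ vertices is {\it doubly regular} if every vertex has $(v-1)/2$ out-neighbours and any two vertices have $(v-3)/4$ common out-neighbours.
\end{definition}

Write $\trs(G)$ for the largest size of a transitive subtournament of $G$. For doubly regular $G$, Tabib~\cite{T1986} obtained $\trs(G)\leq -3/2+\sqrt{3v+13/4}$ by counting. Momihara and Suda~\cite{MS2017} refined the constant term. They also derived from eigenvalue interlacing that
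\begin{equation}
\label{eq-MS}
\trs(G)\leq \frac{\pi}{2\operatorname{arccot}\sqrt{v}}=\Bigl(\frac{\pi}{2}+o(1)\Bigr)\sqrt{v};
\end{equation}
see \cite[Corollary 3.3]{MS2017}. This is weaker than Tabib's bound for small $v$ and stronger for large $v$.

Each doubly regular tournament gives an equiangular tight frame, which for the Paley tournament of prime order $p$ is the Paley matrix. Satake~\cite{S2021} showed that the Paley graph conjecture gives this matrix the restricted isometry property (RIP) beyond the square-root bottleneck. He then bounded transitive subtournaments by $\sqrt{3}\,\delta\sqrt{p}+1$, where $\delta$ is the restricted isometry constant at a sufficiently large sparsity. The second argument applies to every doubly regular tournament.
For Paley tournaments of prime order, he also deduced the unconditional bound $1+\sqrt{2p-1}$ from a theorem of Hanson and Petridis~\cite{HP2021}. The same deduction, applied to a recent theorem of Cochrane~\cite{C2026}, gives $O(p^{2/5})$.
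It is natural to ask how much of this progress is possible without arithmetic.

\begin{problem}
\label{prob-main}
How large can $\trs(G)/\sqrt{v}$ be for doubly regular tournaments $G$ with $v\to\infty$ vertices?
\end{problem}

Momihara and Suda tabulated examples with $v\leq 35$. We have found no earlier infinite family in which this ratio is shown to stay away from zero.

This paper has two main results.
The first, Theorem~\ref{thm-main1}, answers Problem~\ref{prob-main}: the upper limit is $\pi/2$, and (\ref{eq-MS}) is asymptotically attained for every large size of the transitive subtournament.
The second, Theorem~\ref{thm-main2}, is the consequence for frames. Satake's constant $\sqrt{3}$ can be lowered to $\pi/2$, and no smaller constant holds for all doubly regular tournaments.
Our examples are not Paley tournaments, and their frames do not beat the square-root bottleneck. They mark the limit of arguments which use double regularity alone.

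The construction draws on classical ideas from the theory of Hadamard matrices. These are amicable matrices~\cite{W1971}, the substitution of a core and an all-one matrix into an orthogonal design (Williamson~\cite{W1944}, Wallis~\cite{W1976}), and the cancellation of cross terms by anticommuting coefficients (as in Craigen~\cite{C1995}). The main step is to make room for many such coefficients without losing skew-symmetry.

Section~\ref{sect-prelim} collects the matrices that we need. Section~\ref{sect-main1} contains the construction, and Section~\ref{sect-main2} treats frames. The Appendix gives a simple explicit family with the constant $3/2$.

\section{Preliminaries}
\label{sect-prelim}
We write $I$ and $J$ for identity and all-one matrices. A {\it skew conference matrix} of order $n$ is a skew-symmetric matrix $S$ with off-diagonal entries $\pm1$ and $S^2=-(n-1)I$. A set of indices is {\it transitive} if it can be ordered so that the corresponding principal submatrix has only ones above the diagonal.

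Changing the signs of some rows and of the corresponding columns, we can make all off-diagonal entries of a chosen row equal to $1$. Deleting that index then leaves the skew adjacency matrix of a doubly regular tournament~\cite{RB1972}. If we choose the first element of a transitive set, no sign inside that set changes. So a transitive set of size $u+1$ in $S$ gives a doubly regular tournament $G$ with $n-1$ vertices and $\trs(G)\geq u$.

\begin{definition}[Amicable pair, cf. \cite{W1971}]
An {\it amicable pair} $(T,M)$ consists of a skew conference matrix $T$ and a symmetric Hadamard matrix $M$ with $TM=-MT$. It is {\it normalized} if the first rows of $I+T$ and $M$ consist of ones. Deleting the first index of a normalized pair gives its {\it core} $(\tau,\mu)$.
\end{definition}

If $T_1$ is a skew conference matrix and $(T_2,M_2)$ is amicable, then
\begin{equation}
\label{eq-product}
T_1\otimes M_2+I\otimes T_2
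\end{equation}
is a skew conference matrix. If $(T_1,M_1)$ is also amicable, then (\ref{eq-product}) is amicable with $M_1\otimes M_2$, and this product preserves normalization.
Block multiplication shows that a core of order $t$ satisfies
\begin{equation}
\label{eq-core}
\tau^2=J-tI,\quad \mu^2=(t+1)I-J,\quad \tau\mu=-\mu\tau,\quad \tau J=0,\quad \mu J=-J.
\end{equation}

\begin{lemma}[cf. \cite{W1944}, \cite{W1976}]
\label{lem-core}
Let $E$ be a skew conference matrix of order $e$, let $(T,M)$ be an amicable pair of order $h$, and let $(\tau,\mu)$ be a core of order $t$. If $eh=(h-1)(t+1)$, then
$$E\otimes M\otimes\mu+I\otimes T\otimes J+I\otimes I\otimes\tau$$
is a skew conference matrix.
\end{lemma}

\begin{proof}
The three terms are skew-symmetric and pairwise anticommute, and their supports partition the off-diagonal positions. Put $a=(e-1)h$, so that $a+1=(h-1)t$. By (\ref{eq-core}), the square of the sum is
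$-(a(t+1)+t)I+(a-(h-1)t+1)J=-(eht-1)I$.
\end{proof}

Next we fix some matrices whose orders are powers of two. Put
$$
X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
Y=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad
Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},
$$
and $H=Z+X$, $H'=Z-X$. Then $Y,H,H'$ pairwise anticommute. On the index set $\F_2^n$ define
$$
H_n=H^{\otimes n},\qquad H_n'=H'\otimes H_{n-1},\qquad S_n=\sum_{i=1}^n I_{2^{i-1}}\otimes Y\otimes H_{n-i}.
$$
These three matrices pairwise anticommute, $(S_n,H_n)$ is a normalized amicable pair, and $S_{m+n}=S_m\otimes H_n+I\otimes S_n$. For even $n$ let $\Delta_n=\{00,11\}^{n/2}$. By induction, $H_n$ is all-one on $\Delta_n$, and $\Delta_n$ is transitive for $S_n$ in the lexicographic order.

Put $\Pi_0=I+X$, $\Pi_1=I-X$, $C=\Pi_0\otimes I+\Pi_1\otimes X$ and $C_n=C^{\otimes n}$. The symmetric Hadamard matrix $C_n$ is indexed by pairs $(\xi,\eta)\in\F_2^n\times\F_2^n$ and has entries $(-1)^{(\xi+\xi')\cdot(\eta+\eta')}$. It is translation invariant, and it is all-one on $\Xi_n=\{(\xi,\eta):\eta=0\}$.

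\begin{lemma}
\label{lem-partner}
There is an amicable pair $(T,H_2\otimes C_n)$ such that $\{w\}\times\Xi_n$ is transitive for $T$ for every $w\in\F_2^2$.
\end{lemma}

\begin{proof}
Let $s=2n+2$. For $z=(w,\xi,\eta)$ put $\sigma(z)=(-1)^{\xi\cdot\eta}$ and
$$
\iota(z)=w_1\be_1+w_2\sum_{j=2}^s\be_j+\sum_{i=1}^n\xi_i(\be_{2i+1}+\be_{2i+2})+\sum_{i=1}^n\eta_i\sum_{j=2}^{2i+1}\be_j\in\F_2^s.
$$
Then $\iota(z)\cdot\iota(z')=w\cdot w'+\xi\cdot\eta'+\xi'\cdot\eta$. Hence $\iota$ is bijective and $H_2\otimes C_n$ has entries $\sigma(z)\sigma(z')H_s(\iota(z),\iota(z'))$. Let $T$ have entries $\sigma(z)\sigma(z')S_s(\iota(z),\iota(z'))$. On $\{w\}\times\Xi_n$ we have $\sigma=1$, and $\iota$ maps this set onto $\{w\}\times\Delta_{2n}$, which is transitive for $S_s$.
\end{proof}

\begin{lemma}
\label{lem-pattern}
Take a graph on $\{1,\ldots,m\}$, $m\geq3$, with no edge inside $\{1,2,3\}$, and put $n=m(m-1)$. There are symmetric Hadamard matrices $\Gamma_1,\ldots,\Gamma_m$ commuting with $C_n$ such that $\Gamma_i,\Gamma_j$ anticommute if $ij$ is an edge and commute otherwise. Moreover, $\Gamma_1,\Gamma_2,\Gamma_3$ are all-one on $\Xi_n$.
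\end{lemma}

\begin{proof}
Each row of the following table defines a matrix $\sum_{u\in\F_2^2}\Pi_{u_1}\otimes\Pi_{u_2}\otimes D_u$ of order $16$. Here the $\Pi$'s act on $\xi$, and the table entry $D_u$ acts on $\eta$.
$$
\begin{array}{c|cccc}
u&00&10&01&11\\ \hline
C_2&I\otimes I&X\otimes I&I\otimes X&X\otimes X\\
P&Z\otimes I&X\otimes Z&X\otimes X&I\otimes X\\
Q&X\otimes I&X\otimes X&Z\otimes X&Z\otimes Z
\end{array}
$$
Each row consists of symmetric signed permutation matrices with disjoint supports, and $\Pi_0/2,\Pi_1/2$ are complementary projections. So $P$ and $Q$ are symmetric Hadamard matrices. Comparing entries column by column shows that $PQ=-QP$ and that both commute with $C_2$. Also $P$ is all-one on $\Xi_2$.

Let each $\Gamma_l$ be a tensor product with one factor for every pair $i<j$. If $ij$ is an edge, this factor is $P$ in $\Gamma_i$ and $Q$ in $\Gamma_j$. All other factors are $C_2$. No $Q$ occurs in $\Gamma_1,\Gamma_2,\Gamma_3$.
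\end{proof}

We also use Paley's conference matrix in the negacyclic coordinates of \cite{DGS1971}. Let $q\equiv3\pmod4$ be a prime, $\chi_q$ the quadratic character of $\F_q$, and $\zeta$ a generator of $\F_{q^2}^*$. Regarding $\F_{q^2}$ as a plane over $\F_q$, we obtain the skew conference matrix
$$W=\bigl(\chi_q(\det(\zeta^i,\zeta^j))\bigr)_{0\leq i,j\leq q}.$$
Extend the standard basis of $\R^{q+1}$ by $\be_{i+q+1}=-\be_i$, which agrees with $\chi_q(\zeta^{q+1})=-1$. Define $V\be_i=\be_{i+1}$ and $R\be_i=\be_{qi}$. Then $V^{q+1}=-I$, $R^2=I$ and $RVR=-V^{-1}$. Multiplication by $\zeta$ and the Frobenius map have non-square determinants, so $V$ and $R$ anticommute with $W$. In particular $(W,R(I+W))$ is amicable.

Put $k=(q+1)/2$, an even number, and for $1\leq a\leq k$ define
$$
\beta_a=\begin{cases}
V^a-V^{-a}&\text{$a<k$ even},\\
V^k&a=k,\\
R(V^a+V^{-a})&\text{$a$ odd}.
\end{cases}
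$$
These are skew-symmetric $\{0,\pm1\}$-matrices whose supports partition the off-diagonal positions. Each commutes with $W$ and anticommutes with $R$. Two of them commute if their indices have the same parity, and anticommute otherwise. For $a<k$ we have $\beta_a^2=(-1)^a(V^{2a}+V^{-2a})-2I$, so pairing $a$ with $k-a$ gives
\begin{equation}
\label{eq-beta}
\sum_{a=1}^k\beta_a^2=-qI.
\end{equation}

Let $p\equiv3\pmod4$ be another prime, with quadratic character $\chi$. For $f\colon\F_p\to\R$ put $L(f)=(f(x+x'))_{x,x'\in\F_p}$. A change of summation variable shows that $L(f)$ anticommutes with $(\chi(x-x'))_{x,x'}$. It also shows that $L(f),L(g)$ commute if $f,g$ are both even or both odd, and anticommute if one is even and the other odd. Writing $1_x$ for the indicator of $x$, put $R_0=L(1_0)$ and $L_x=L(1_x-1_{-x})$ for $x\neq0$. If $\Theta_y$ is the sum of the translations by $y$ and $-y$, then
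\begin{equation}
\label{eq-L}
L_xL_{x'}=\Theta_{x-x'}-\Theta_{x+x'},\qquad \sum_{1\leq x<p/2}L_x^2=L(\chi)^2=pI-J.
\end{equation}

Finally, we need $(q+1)/(p+1)$ to be a power of four. Such primes are supplied by the following special case of a theorem of Maynard, applied to the admissible forms $a_in+a_i-1$.

\begin{theorem}[{\cite[Theorem 3.4]{M2016}}]
\label{thm-Maynard}
There is an absolute constant $k_0$ with the following property. Fix $\eps>0$ and distinct positive integers $a_1,\ldots,a_{k_0}$. For all large $x$ there is an integer $m\in[x,(1+\eps)x]$ such that at least two of the numbers $a_im-1$ are prime.
\end{theorem}

\section{Constructing large transitive subtournaments}
\label{sect-main1}
Our first main result is the following.

\begin{theorem}
\label{thm-main1}
Let $v(u)$ be the least number of vertices of a doubly regular tournament $G$ with $\trs(G)\geq u$. Then, as $u\to\infty$,
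$$v(u)=\Bigl(\frac{4}{\pi^2}+o(1)\Bigr)u^2.$$
\end{theorem}

The lower bound on $v(u)$ is (\ref{eq-MS}). For the upper bound we first find a skew conference matrix in which a large part can be replaced (Lemma~\ref{lem-replace}). We put a transitive tournament into that part, and compensate for its large eigenvalues by many other sign matrices (Lemma~\ref{lem-tiling}). Lemma~\ref{lem-pattern} then removes all cross terms. The outcome is the next proposition.

\begin{proposition}
\label{prop-main}
Fix $0<\eps<1$ and positive integers $\kappa,r,\ell$ such that
\begin{equation}
\label{eq-param}
4^{-r}<\frac{\eps}{2},\qquad \rho:=\frac{2^{\ell-r-1}}{\kappa}\leq(1-\eps)\frac{\pi}{2}.
\end{equation}
Let $p,q$ be sufficiently large primes with $4\kappa\mid p+1$ and $q+1=4^\ell(p+1)$. Then, for arbitrarily large powers $h$ of four, some skew conference matrix of order at most $(q+1)^2h^5$ has a transitive set of size $\rho(q+1)h^2(\sqrt h-1)$.
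\end{proposition}

We begin with the replaceable part. Write $[n]=\{1,\ldots,n\}$.

\begin{lemma}
\label{lem-replace}
Let $E$ be a skew conference matrix of order $e$ and $(T,M)$ an amicable pair of order $h$. Suppose that $eh=(h-1)(p+1)2^D$, where $p\equiv3\pmod 4$ is prime and $D>0$ is even. Let $\cY$ be a skew-symmetric matrix indexed by $[e]\times[h]\times\F_p$ with the following properties.
\begin{itemize}
\item[(a)] The entry at $((i,j,x),(i',j',x'))$ is $\pm1$ if $i\neq i'$ and $x+x'\neq0$, and is $0$ otherwise.
\item[(b)] Each $p\times p$ block has the form $L(f)$ with $\sum_xf(x)=0$.
\item[(c)] $\cY$ anticommutes with $E\otimes M\otimes R_0$.
\item[(d)] $\cY^2=-(e-1)h\,I\otimes(pI-J)$.
\end{itemize}
Let $\cY_1$ be the principal submatrix given by $x=1$, and let $U\subset[e]\times[h]$ be transitive for $\cY_1+I\otimes T$. Then some skew conference matrix of order $eh((p+1)2^D-1)$ has a transitive set of size $2^{D/2}|U|$.
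\end{lemma}

\begin{proof}
Put $W_0=(\chi(x-x'))_{x,x'\in\F_p}$. The matrices
$$
\begin{pmatrix}0&\mathbf{1}^T\\-\mathbf{1}&W_0\end{pmatrix},\qquad
\begin{pmatrix}1&\mathbf{1}^T\\\mathbf{1}&L(\chi)-R_0\end{pmatrix}
$$
form a normalized amicable pair. Take its product with $(S_D,H_D)$ as in (\ref{eq-product}), and let $(\tau,\mu)$ be the core. Let $S^\circ$ be the matrix given by Lemma~\ref{lem-core}, and set
$$
S=S^\circ+\bigl(\cY-E\otimes M\otimes L(\chi)\bigr)\otimes H_D.
$$
The added term is extended by zero outside $[e]\times[h]\times\F_p\times\F_2^D$. By (a), $S$ is skew-symmetric with off-diagonal entries $\pm1$.

Let $\mathcal{V}=\R^{eh}\otimes\mathbf{1}^\perp\otimes\R^{2^D}$, where $\mathbf{1}^\perp\subset\R^{\F_p}$. This subspace is invariant under $S^\circ$, and by (b) we have $S=S^\circ$ on $\mathcal{V}^\perp$. The term of $S^\circ$ containing $J$ vanishes on $\mathcal{V}$, so on $\mathcal{V}$
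$$
S=(\cY-E\otimes M\otimes R_0+I\otimes W_0)\otimes H_D+I\otimes S_D.
$$
The three terms in the bracket pairwise anticommute by (b) and (c). Hence $S^2$ on $\mathcal V$ depends on $\cY$ only through $\cY^2$. Since $E\otimes M\otimes L(\chi)$ also satisfies (a)--(d), we get $S^2=(S^\circ)^2$.

On $U\times\{1\}\times\Delta_D$ the matrix $S$ agrees with $(\cY_1+I\otimes T)\otimes J+I\otimes S_D$. This set is therefore transitive in the lexicographic order.
\end{proof}

The useful feature of Lemma~\ref{lem-replace} is that conditions (a)--(d) do not involve $T$.

From now on we keep the hypotheses of Proposition~\ref{prop-main}. Implied constants may depend on $\eps,\kappa,r,\ell$, and $o(1)$ refers to $p\to\infty$. Put $d=k/\kappa$, which is even, and note that $d\asymp k\asymp p$. Let
$$
\mathcal{A}=\{2\kappa,4\kappa,\ldots,k\},\qquad A=\sum_{a\in\mathcal{A}}\beta_a=\sum_{i=1}^{d-1}V^{2\kappa i}.
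$$
The set $\{0,2\kappa,\ldots,2\kappa(d-1)\}$ is transitive for $A$. Summing the geometric series on each eigenvector of $V$ gives $\|A\|=\cot(\pi/2d)\leq2d/\pi$.

For $\lambda=(a,x)$ with $1\leq a\leq k$ and $1\leq x<p/2$, put $B_\lambda=\beta_a\otimes L_x$. The {\it parity} of $\lambda$ is that of $a$. The supports of the $B_\lambda$ partition the set $\Omega$ of positions $((i,x),(i',x'))$ with $i\neq i'$ and $x+x'\neq0$.

\begin{definition}[Tiling]
A matrix $\sum_a\beta_a\otimes L(f_a)$ is {\it admissible} if the indices $a$ occurring in it have the same parity, and the functions $f_a$ have sum zero and are all even or all odd. A {\it tiling} is a family $\cF$ of admissible $\{0,\pm1\}$-matrices whose supports partition $\Omega$. Its {\it defect} is
$$
\partial\cF=\sum_{B\in\cF}BB^T-q\,I\otimes(pI-J).
$$
\end{definition}

Admissible matrices are skew-symmetric, and any two of them commute or anticommute. The tiling $\{B_\lambda\}$ has defect zero by (\ref{eq-beta}) and (\ref{eq-L}).

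\begin{lemma}
\label{lem-tiling}
There are functions $f_a$, $a\in\mathcal A$, each even or odd and with $f_a(2)=1$, and a tiling $\cF_*$ containing
$$
A_+=\sum_{f_a\ \mathrm{even}}\beta_a\otimes L(f_a),\qquad A_-=\sum_{f_a\ \mathrm{odd}}\beta_a\otimes L(f_a),
$$
with the following property. For all $b$ sufficiently large in terms of $p$, there are $4^b-4^{b-r}-2$ tilings, not necessarily distinct, whose defects sum to $-4^{b-r}\partial\cF_*$.
\end{lemma}

\begin{proof}
A {\it frequency} is a pair $\omega=(\theta,y)$, where $\theta=(2j-1)\pi/2k$ with $1\leq j\leq k/2$, and $y$ is an integer with $1\leq y<p/2$. It corresponds to the $8$-dimensional space spanned by products of the eigenvectors of $V$ with eigenvalues $\pm e^{\pm\sqrt{-1}\theta}$ and the additive characters of $\F_p$ indexed by $\pm y$. A defect acts on this space as a scalar, and it vanishes on $\R^{q+1}\otimes\mathbf{1}$. We thus regard defects as functions of $\omega$. They have mean zero, since $\sum_{B\in\cF}\operatorname{tr}BB^T=|\Omega|$ for every tiling.

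{\it Step 1. The tiling $\cF_*$.}
For $a\in\mathcal{A}$ choose $\sigma_a\in\{\pm1\}$ and $c_a\in\F_p\setminus\{0,\pm2\}$ uniformly and independently, and put
$$f_a=1_2-1_{c_a}+\sigma_a(1_{-2}-1_{-c_a}).$$
Together, $A_+$ and $A_-$ cover the supports of exactly $d$ of the $B_\lambda$. Let $\cF_*$ consist of $A_+$, $A_-$ and the remaining $B_\lambda$.

Let $\sqrt{-1}\,\hat\beta_a(\theta)$ be the value of $\beta_a$ at $V=e^{\sqrt{-1}\theta}$, so that $\hat\beta_a(\theta)\in[-2,2]$. Real even functions have real Fourier transforms, and real odd functions have imaginary ones. Hence $A_+A_+^T+A_-A_-^T$ has the value $|\sum_a\hat\beta_a(\theta)\hat f_a(y)|^2$ at $\omega$. The expectation of $\hat f_a(y)$ does not depend on $a$ and has modulus $1+O(1/p)$. By Hoeffding's inequality, we can fix the $f_a$ so that
$$\Bigl|\sum_a\hat\beta_a(\theta)\hat f_a(y)\Bigr|\leq\|A\|+O(\sqrt{p\log p})$$
for all $\omega$. Since $\|B_\lambda\|\leq4$, it follows that
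\begin{equation}
\label{eq-defect}
-16d\leq\partial\cF_*(\omega)\leq\Bigl(\frac{4}{\pi^2}+o(1)\Bigr)d^2.
\end{equation}

{\it Step 2. The required correlations.}
Fix a parity, and let $\Lambda$ be the set of $\lambda=(a,x)$ of this parity with $a<k$. Put $\varphi_a(\theta)=\sin a\theta$ for even $a$ and $\varphi_a(\theta)=\cos a\theta$ for odd $a$, and define
$$
F_{\omega\lambda}=\frac{2}{\sqrt k}\varphi_a(\theta)\cdot\frac{2}{\sqrt p}\sin\frac{2\pi xy}{p}\qquad(\lambda\in\Lambda).
$$
Then $B_\lambda B_{\lambda'}^T$ has the value $kp\,F_{\omega\lambda}F_{\omega\lambda'}$ at $\omega$. The matrix $F$ is a tensor product of discrete sine or cosine transforms and has orthonormal columns. For odd parity it is square. For even parity, its first factor becomes an orthogonal matrix when one column with entries $\pm\sqrt{2/k}$ is added.

For a real function $\psi$ of $\omega$, put $\Psi=F^T\operatorname{diag}(\psi)F$ and
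\begin{align*}
(\mathcal{L}\psi)(\omega)&=\sum_{\lambda\neq\lambda'}\Psi_{\lambda\lambda'}F_{\omega\lambda}F_{\omega\lambda'}\\
&=\sum_{\omega'}\Bigl((FF^T)_{\omega\omega'}^2-\sum_\lambda F_{\omega\lambda}^2F_{\omega'\lambda}^2\Bigr)\psi(\omega').
\end{align*}
The function $\mathcal{L}\psi$ has mean zero, by the orthogonality of the columns.
In the maximum row sum norm, the first kernel in the last line is within $O(1/p)$ of the identity. The second kernel is the tensor product of the two matrices
\begin{align*}
\frac{16}{k^2}\sum_a\varphi_a(\theta)^2\varphi_a(\theta')^2&=\frac2k+\frac{[\theta=\theta']\pm[\theta+\theta'=\pi/2]}{k}+O(k^{-2}),\\
\frac{16}{p^2}\sum_x\sin^2\frac{2\pi xy}{p}\sin^2\frac{2\pi xy'}{p}&=\frac2p+\frac{[y=y']}{p}.
\end{align*}
Here brackets denote indicators, and the sign is $+$ for even parity and $-$ for odd parity. Both identities follow from the double angle formula and geometric sums. So the second kernel is within $O(1/p)$ of the averaging operator.

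Thus $\|\mathcal{L}\psi-\psi\|_\infty=O(\|\psi\|_\infty/p)$ for $\psi$ of mean zero, and $\mathcal L$ is invertible on such functions. Put $\gamma=4^{-r}/(1-\eps)$, and choose $\psi$ of mean zero with
\begin{equation}
\label{eq-psi}
kp\,\mathcal{L}\psi=-\frac{\gamma}{2}\,\partial\cF_*.
\end{equation}
We have $4^{-r}d^2=2k(p+1)\rho^2$. Hence (\ref{eq-param}) and (\ref{eq-defect}) give
$$-(1-\eps)-o(1)\leq\psi\leq O(1/p).$$
This is the only place where the upper bound on $\rho$ is used. With $\alpha=1-\eps/3$, we conclude that $\alpha^2I+\Psi$ is positive semidefinite. Since $\psi$ has mean zero, the means of $|\psi|$ and $\psi^2$ are $O(1/p)$. As $F_{\omega\lambda}^2\leq16/kp$, this yields
\begin{equation}
\label{eq-rows}
(\Psi^2)_{\lambda\lambda}\leq\sum_\omega\psi(\omega)^2F_{\omega\lambda}^2=O(1/p).
\end{equation}

{\it Step 3. Rounding to signs.}
Let $\Sigma=(\alpha^2I+\Psi)^{1/2}-\alpha I$. Then $\Sigma^2\preceq\alpha^{-2}\Psi^2$, so the rows of $\Sigma$ have norm $O(p^{-1/2})$ by (\ref{eq-rows}). Take a uniformly random $z\in\{\pm1\}^\Lambda$ and put $z'=\alpha z+\Sigma z$. Its covariance matrix is $\alpha^2I+\Psi$, and its entries are always $O(p)$. By Hoeffding's inequality, $z'\in[-1,1]^\Lambda$ except with probability exponentially small in $p$. When $z'\in[-1,1]^\Lambda$, choose independent signs $g_\lambda$ with means $z'_\lambda$. Otherwise put $g=0$. Then
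\begin{equation}
\label{eq-corr}
\mathbb{E}\,g_\lambda g_{\lambda'}=\Psi_{\lambda\lambda'}+O(p^{-10})\qquad(\lambda\neq\lambda').
\end{equation}
Carry this out for both parities, and put $g_\lambda=0$ when $a=k$.

Any vector $g$ with entries $g_\lambda\in\{0,\pm1\}$ defines a tiling $\cF_g$. It consists of the two sums $\sum g_\lambda B_\lambda$, one for each parity, and the $B_\lambda$ with $g_\lambda=0$. Its defect is the sum of $2g_\lambda g_{\lambda'}B_\lambda B_{\lambda'}^T$ over unordered pairs $\lambda\neq\lambda'$ of equal parity. Call the matrices $\pm2B_\lambda B_{\lambda'}^T$ arising from such pairs {\it elementary}. Each of them is the defect of some $\cF_g$ in which $g$ has two non-zero entries.

By (\ref{eq-psi}) and (\ref{eq-corr}), $\mathbb{E}\,\partial\cF_g+\gamma\,\partial\cF_*$ is a combination of $O(p^4)$ elementary matrices with coefficients $O(p^{-10})$. Cancelling these terms, we obtain weights $w_g\geq0$ with
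\begin{equation}
\label{eq-weights}
\sum_gw_g=1+o(1),\qquad\sum_gw_g\,\partial\cF_g=-\gamma\,\partial\cF_*.
\end{equation}

{\it Step 4. Integer multiplicities.}
Let $\mathcal{G}$ be the additive group generated by the elementary matrices. It consists of integer matrices and contains every $\partial\cF_g$. We claim that $2\partial\cF_*\in\mathcal{G}$. Indeed,
$$
\partial\cF_*=\sum_{\substack{a\neq a'\\ \sigma_a=\sigma_{a'}}}\beta_a\beta_{a'}^T\otimes L(f_a)L(f_{a'})
+\sum_a\beta_a\beta_a^T\otimes\bigl(L(f_a)^2-L_2^2-L_{c_a}^2\bigr).
$$
Each right-hand tensor factor is a symmetric integer circulant with zero row sums, hence an integer combination of differences $\Theta_y-\Theta_{y'}$. In the second sum the diagonal is zero, so only $y,y'\neq0$ are needed. By (\ref{eq-L}), each non-zero difference equals some $L_xL_{x'}$, with $x\neq\pm x'$ if $y,y'\neq0$. This proves the claim.

Now fix $p$ and let $b>r$ grow. Take $\lfloor(1-\eps)4^bw_g\rfloor$ copies of each $\cF_g$. By (\ref{eq-weights}), their total defect differs from $-4^{b-r}\partial\cF_*$ by an element of $\mathcal{G}$ bounded independently of $b$. There are finitely many such elements, so a bounded number of tilings with elementary defects removes the difference. For large $b$ we have used at most $(1-2\eps/3)4^b\leq4^b-4^{b-r}-2$ tilings. Copies of $\{B_\lambda\}$ make up the required number.
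\end{proof}

We can now assemble the matrix $\cY$.

\begin{proof}[Proof of Proposition~\ref{prop-main}]
Take a large $b$. For $\bv\in\F_2^{2b}$ let $X^{\bv}$ denote translation by $\bv$. The matrix $I_{4^r}\otimes C_{b-r}$ is a signed sum of the $X^{\bv}$ over a subgroup of order $4^{b-r}$. Pick distinct $\bv_0,\bv_1$ outside this subgroup. Label the tilings of Lemma~\ref{lem-tiling} as $\cF^{\bv}$, using the other $4^b-4^{b-r}-2$ vectors outside it.

Let $s>2b$ be an even integer, specified below, and put $h=2^s$ and $\nu=h(h-1)$. Let $(\tau_0,\mu_0)$ be the core of $(S_s,H_s)$. By Lemma~\ref{lem-core} and (\ref{eq-product}),
\begin{align*}
T_0&=S_{s-1}\otimes H\otimes\mu_0+I\otimes Y\otimes J+I\otimes I\otimes\tau_0,\\
E&=T_0\otimes R(I+W)+I\otimes W
\end{align*}
are skew conference matrices of orders $\nu$ and $e=\nu(q+1)$. Define four more matrices of order $\nu$:
\begin{align*}
N&=H_s\otimes\mu_0,& N_1&=I\otimes H_{2b}'\otimes J,\\
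N'&=H_s'\otimes\mu_0,& N_2&=S_{s-2b}\otimes H_{2b}'\otimes\mu_0.
\end{align*}
The matrix $N_2$ is skew-symmetric, the others are symmetric, and $N_1,N_2$ have complementary supports. Any two of the four commute or anticommute. Their factors of order $h$ anticommute with $S_s$ and with $I\otimes Y$, hence with $S_{s-1}\otimes H=S_s-I\otimes Y$. By (\ref{eq-core}), all four therefore anticommute with $T_0$. From $\mu_0^2=hI-J$ we get
\begin{equation}
\label{eq-N}
N'^2=N^2,\qquad(4^b-1)N^2+N_1^2-N_2^2=4^b\nu I.
\end{equation}

Consider the following {\it terms}. Each has four tensor factors, of orders $\nu$, $(q+1)p$, $4^b$ and $4$.
\begin{itemize}
\item[(i)] $T_0\otimes(I\otimes L(\chi))\otimes C_b\otimes C$.
\item[(ii)] $N\otimes B\otimes(I_{4^r}\otimes C_{b-r})\otimes C$ for $B\in\cF_*$, with $N'$ in place of $N$ for $B=A_+$.
\item[(iii)] $N\otimes B\otimes X^{\bv}\otimes C$ for each tiling $\cF^{\bv}$ and each $B\in\cF^{\bv}$.
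\item[(iv)] For each $\lambda$ and each $i\in\{0,1\}$, the three matrices
\begin{gather*}
N\otimes B_\lambda\otimes X^{\bv_i}\otimes(\Pi_i\otimes I),\qquad
N_1\otimes B_\lambda\otimes X^{\bv_i}\otimes(\Pi_i\otimes X),\\
N_2\otimes B_\lambda\otimes X^{\bv_i}\otimes(\Pi_i\otimes Y).
\end{gather*}
\end{itemize}
The number $m$ of terms does not depend on $s$. We now set $s=2b+4+2m(m-1)$.

All terms are skew-symmetric $\{0,\pm1\}$-matrices. The supports of (ii)--(iv) partition the positions whose second factor lies in $\Omega$. Together with (i), they partition the positions where the two indices of $E$ differ and $x+x'\neq0$.

The defects in (ii) and (iii) cancel by Lemma~\ref{lem-tiling}, and $C^2=4I$, $\Pi_0^2+\Pi_1^2=4I$. Omitting identity factors, the squares of (ii)--(iv) therefore sum to
$$
-4q\bigl((4^b-1)N^2+N_1^2-N_2^2\bigr)\otimes(pI-J).
$$
The square of (i) is $-4^{b+1}(\nu-1)(pI-J)$. By (\ref{eq-N}), the sum of all the squares is
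\begin{equation}
\label{eq-squares}
-4^{b+1}(e-1)(pI-J).
\end{equation}

Next we remove the cross terms. Any two terms commute or anticommute, as one sees factor by factor. The matrix $E$ commutes with $T_0\otimes I$, and with $N''\otimes\beta_a$ for every $N''\in\{N,N',N_1,N_2\}$. Hence each term commutes or anticommutes with $E\otimes R_0\otimes C_b\otimes C$. Append a fifth factor to each term: $H_2$ if it anticommutes with this matrix, and $H_2'$ if it commutes. Every extended term then anticommutes with $E\otimes R_0\otimes C_b\otimes C\otimes H_2$.

Give the numbers $1,2,3$ to the term (i) and the terms (ii) containing $A_-$ and $A_+$. Their fifth factors are $H_2,H_2,H_2'$. These three extended terms pairwise anticommute. For the pair $1,2$, only the first factors anticommute. For the pairs $1,3$ and $2,3$, exactly the first, second and fifth factors anticommute.

Join two extended terms by an edge if they do not anticommute, and append the matrices $\Gamma_i$ of Lemma~\ref{lem-pattern} as sixth factors. The resulting $m$ matrices pairwise anticommute. Let $\cY$ be their sum, with the coordinate in $\F_p$ moved to the last place, and let
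$$
M=C_b\otimes C\otimes H_2\otimes C_{m(m-1)}.
$$
This matrix has order $h$. Up to the order of its factors, it is $H_2\otimes C_n$ with $n=s/2-1$. Let $T$ be its partner from Lemma~\ref{lem-partner}. Conditions (a)--(c) of Lemma~\ref{lem-replace} hold by construction, and (d) follows from (\ref{eq-squares}). The condition on the orders holds with $2^D=4^\ell h^2$.

It remains to find $U$. Let
$$
i\in\{0,2\kappa,\ldots,2\kappa(d-1)\},\quad w\in\F_2^2,\quad y_1\in\Delta_{s-2},\quad y_2\in\Delta_s\setminus\{0\},
$$
and let $z\in\Xi_n$ vanish on the first $r$ factors of $C_b$. Then $((w,y_1,y_2),i)$ is an index of $E$, and $(w,z)$, with the same $w$, is an index of $M$. Let $U$ consist of all these pairs of indices, so that
$$|U|=d\,2^{-r}h(\sqrt h-1).$$
We compute the entry of $\cY_1+I\otimes T$ between two elements of $U$, marking the coordinates of the second by primes.

{\it Case 1.} Suppose that $i\neq i'$. As $x+x'=2$, the entry comes from term $2$ or term $3$. The first and fifth factors contribute $H_2(w,w')^2=1$ or $H_2'(w,w')^2=1$. The third, fourth and sixth factors contribute $1$. Since $f_a(2)=1$, the entry is $A(i,i')$. So the classes with fixed $i$ are ordered transitively.

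{\it Case 2.} Suppose that $i=i'$ and $(w,y_1,y_2)\neq(w',y_1',y_2')$. The entry comes from term $1$, and equals $\chi(2)H_2(w,w')$ times
$$
\begin{cases}
S_2(w,w')&\text{if }w\neq w',\\
S_{s-2}(y_1,y_1')&\text{if }w=w',\ y_1\neq y_1',\\
S_s(y_2,y_2')&\text{otherwise}.
\end{cases}
$$
The entrywise product of $H_2$ and $S_2$ is $Y\otimes J+Z\otimes Y$, a transitive tournament. The sets $\Delta_{s-2}$ and $\Delta_s$ are transitive too, and reversing all arcs preserves transitivity. So, for fixed $i$, the classes with fixed $(w,y_1,y_2)$ are ordered transitively.

{\it Case 3.} If only $z$ differs, the entry is $T((w,z),(w,z'))$. By Lemma~\ref{lem-partner}, each of these last classes is transitive.

Hence $U$ is transitive. Lemma~\ref{lem-replace} gives a matrix of order at most $eh(p+1)2^D\leq(q+1)^2h^5$, with a transitive set of size $2^\ell h|U|=\rho(q+1)h^2(\sqrt h-1)$. Finally, $h\to\infty$ as $b\to\infty$.
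\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main1}]
Let $0<\eps<1/3$. Choose positive integers $j,\kappa,\ell_0$ with
$$
(1-2\eps)\frac\pi2\leq\frac{2^j}{\kappa}\leq(1-\eps)\frac\pi2,\qquad 4^{j+1-\ell_0}<\frac\eps2.
$$
Apply Theorem~\ref{thm-Maynard} with $a_i=4^{i\ell_0}\kappa$, and call $m$ {\it good} if two of the numbers $a_im-1$ are primes $p<q$. Then $4\kappa\mid p+1$ and $q+1=4^\ell(p+1)$ with $\ell_0\leq\ell\leq k_0\ell_0$. Only finitely many $\ell$ occur, so Proposition~\ref{prop-main} applies to every large good $m$, with $r=\ell-j-1$ and $\rho=2^j/\kappa$. Choose $h\geq\eps^{-2}$.

Taking the product (\ref{eq-product}) with $(S_2,H_2)$ multiplies the order by four and turns a transitive set $U$ into the transitive set $U\times\Delta_2$. Thus, for every large good $m$ and all integers $c\geq c(m)$, the number $y=2^c\kappa m$ has the following property: some skew conference matrix of order at most $y^2$ has a transitive set of size at least $(1-3\eps)\pi y/2$.

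Fix a large $x_0$ and use only the good $m$ in $[x_0,4x_0]$. By Theorem~\ref{thm-Maynard}, they meet $[x,(1+\eps)x]$ for every $x\in[x_0,2x_0]$. So the numbers $y$ meet $[x,(1+\eps)x]$ for every large $x$. Taking $x=2(u+1)/((1-3\eps)\pi)$, we obtain for all large $u$
$$
v(u)\leq\Bigl(\frac{1+\eps}{1-3\eps}\Bigr)^2\frac{4}{\pi^2}(u+1)^2.
$$
Since $\eps$ is arbitrary, this and (\ref{eq-MS}) prove the theorem.
\end{proof}

\section{The RIP of frames from doubly regular tournaments}
\label{sect-main2}
Let $G$ be a doubly regular tournament with $v$ vertices. Adding a vertex which dominates all others gives a skew conference matrix $S$. The matrix $I+\sqrt{-1}\,S/\sqrt v$ has eigenvalues $0$ and $2$ with equal multiplicities. It is thus the Gram matrix of the columns of a $(v+1)/2\times(v+1)$ matrix $\Phi_G$. For the Paley tournament, one may take $\Phi_G$ to be the Paley matrix of \cite{S2021}. For $1\leq K\leq(v+1)/2$, the {\it restricted isometry constant} $\delta_K(G)$ is the least $\delta\geq0$ such that
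$$
\bigl|\,\|\Phi_G\mathbf{x}\|^2-\|\mathbf{x}\|^2\bigr|\leq\delta\|\mathbf{x}\|^2
$$
for all $K$-sparse complex vectors $\mathbf{x}$. Our second main result gives the sharp form of two estimates for these constants.

\begin{theorem}
\label{thm-main2}
Every doubly regular tournament $G$ with $v$ vertices satisfies
\begin{align}
\delta_K(G)&\leq\frac{1}{\sqrt v}\cot\frac{\pi}{2K},\label{eq-rip1}\\
\trs(G)&\leq\frac\pi2\,\delta_K(G)\sqrt v+1\qquad\text{if }K\geq\trs(G).\label{eq-rip2}
\end{align}
There is a sequence of doubly regular tournaments with $v\to\infty$ for which equality holds in (\ref{eq-rip1}) for all $K\leq(\pi/2-o(1))\sqrt v$, and for which $\trs(G)\geq(\pi/2-o(1))\delta_K(G)\sqrt v$ for every $K$. In particular, the constant $\pi/2$ in (\ref{eq-rip2}) cannot be lowered.
\end{theorem}

The two inequalities follow quickly from known spectral facts. The new assertion is their sharpness.

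\begin{proof}
The number $\sqrt v\,\delta_K(G)$ is the largest norm of a principal submatrix of $S$ of order $K$. In particular it is non-decreasing in $K$, and $\delta_K(G)\leq1$. By Pick's inequality (see \cite{GKS1993}), a real skew-symmetric matrix of order $K$ with entries in $[-1,1]$ has norm at most $\cot(\pi/2K)$, with equality for a transitive tournament. This gives (\ref{eq-rip1}), with equality when $K\leq\trs(G)$.

The function $1/x-\cot x$ increases to $2/\pi$ on $(0,\pi/2]$. So, for $u=\trs(G)\leq K$,
$$\sqrt v\,\delta_K(G)\geq\cot\frac{\pi}{2u}\geq\frac2\pi(u-1),$$
which is (\ref{eq-rip2}). The tournaments of Theorem~\ref{thm-main1} have $\trs(G)=(\pi/2-o(1))\sqrt v$, and the remaining assertions follow.
\end{proof}

\begin{remark}
In these examples $\delta_K(G)=1-o(1)$ whenever $K\geq\trs(G)$. We do not show that $\pi/2$ remains optimal under the stronger hypothesis used in \cite{S2021}, in which $\delta_K$ is polynomially small at some $K\geq v^{1/2+\eps}$.
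\end{remark}

\appendix
\section*{Appendix}
The construction in Section~\ref{sect-main1} uses random choices and produces very large orders. The following explicit family already shows that the bound $1+\sqrt{2p-1}$ of \cite{S2021} does not extend to all doubly regular tournaments.

\begin{theorem}
\label{thm-appendix}
For every $n\geq2$ there is an explicit doubly regular tournament $G$ with $v=4^n-1$ vertices and $\trs(G)\geq\frac32\sqrt{v+1}-1$. This exceeds $1+\sqrt{2v-1}$ for $n\geq5$.
\end{theorem}

\begin{proof}
The set $U=\{00,01,10\}$ is transitive for $S_2$. Since $S_{2n}=S_2\otimes H_{2n-2}+I\otimes S_{2n-2}$, the set $U\times\Delta_{2n-2}$ of size $3\cdot2^{n-1}$ is transitive for $S_{2n}$. Deleting the index $0$ gives $G$. The last assertion holds because $(3/2-\sqrt2)2^n>2$ for $n\geq5$.
\end{proof}

\end{document}
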